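\documentclass{siamltex}

\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\reals}{{\mathbb R}}
\newcommand{\M}{\mathcal M}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\DA}{\Delta A}
\newcommand{\Db}{\Delta b}
\newcommand{\Dx}{\Delta x}

\title{Rarity of Large Overestimates by a Perturbation Bound for Indefinite Linear Least Squares Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Grcar showed that the first-order perturbation bound of Bojanczyk, Higham, and Patel for real $m \times n$ indefinite least squares problems can exceed the condition number by any factor $\tau$. This paper determines how often it does. For every matrix that gives a unique solution, and every $\tau > 3$, the offending right-hand sides lie in a wedge of standard Gaussian measure at most $1/(\pi(\tau-1)(\tau-3))$, whatever the size and conditioning of the matrix. For indefinite signatures, the constant $1/\pi$ is asymptotically best when $m = n+1$. If the matrix also is Gaussian (conditioned on unique solvability, with fixed dimensions and indefinite signature), then the probability has exact order $\tau^{-(2m-2n+3)}$ for $n \ge 2$. When only the matrix is perturbed, the order is $\tau^{-\min\{m+1,\,2m-2n+3\}}$, with an extra factor $\log \tau$ if $m = 2n-2$.
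\end{abstract}

\begin{keywords}
condition number, indefinite linear least squares, perturbation theory, random matrices, smoothed analysis
\end{keywords}

\begin{AMS}
primary 65F20; secondary 15A63, 60B20, 65F35
\end{AMS}

\section{Introduction}

\citet*{Bojanczyk2003} expected their perturbation bound for indefinite linear least squares problems to be nearly attainable, and \citet{Grcar2010} found problems for which it is not. This paper asks how large the set of such problems is. In particular, is there a matrix for which the bound is a gross overestimate for most right-hand sides? There is not. For Gaussian right-hand sides, the mean overestimate is less than $3.6$ for every matrix that gives a unique solution. The probability of a large overestimate is found to exact order in two settings: for the worst matrix with two or more columns, and for a Gaussian matrix of fixed size.

Section \ref{sec:background} defines the factors of overestimation and reviews earlier work. Section \ref{sec:b} fixes $A$ and lets $b$ be random. Section \ref{sec:Ab} lets both be random.

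\section{Background}
\label{sec:background}

This section states the problem and the bound, and then derives a block form of the solution on which the proofs rest. All data are real, and unlabeled norms are $2$-norms.

\subsection{Indefinite Linear Least Squares (ILS)}

Let $A \in \reals^{m \times n}$ with $m > n$, let $b \in \reals^m$ be nonzero, and let $J = \mathrm{diag}(I, -I)$ have blocks of orders $m_+ \ge n$ and $m_-$. The ILS problem is to minimize $(b - Ax)^t J (b - Ax)$. It has a unique solution exactly when $H = A^t J A$ is positive definite, in which case $A$ will be called \textit{admissible}. The solution and residual are then
\[
x = H^{-1} A^t J b \, , \qquad r = b - Ax \, .
\]

\subsection{Factors of Overestimation}

The derivative of $x$ with respect to $A$ is $\M_1 - \M_2$, where
\[
\M_1 (\DA) = H^{-1} \DA^t J r \, , \qquad \M_2 (\DA) = H^{-1} A^t J \, \DA \, x \, .
\]
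With the Frobenius norm on $\DA$, these operators have norms $\|\M_1\| = \|H^{-1}\| \, \|r\|$ and $\|\M_2\| = \|A H^{-1}\| \, \|x\|$. The adjoint of $\M_1 - \M_2$ is $y \mapsto J \, T(y)$ \citep[lem.\ 4]{Diao2016}, where
\begin{equation}
\label{eqn:eta}
T(y) = r \, (H^{-1} y)^t - A H^{-1} y \, x^t , \quad \mbox{so} \quad
\eta := \|\M_1 - \M_2\| = \max_{\|y\| = 1} \|T(y)\|_F \, .
\end{equation}
Note $\eta > 0$. Indeed $A^t J \, T(y) = - y x^t$, so $\eta = 0$ would give $x = 0$, then $r = 0$, and so $b = 0$.

Suppose $\|\DA\|_F \le \epsilon \|A\|_F$ and $\|\Db\| \le \epsilon \|b\|$. The bound of \citet[p.\ 917, eqn.\ 2.8]{Bojanczyk2003} is
\begin{equation}
\label{eqn:bound}
\|\Dx\| \le \Big[ \|A\|_F \big( \|\M_1\| + \|\M_2\| \big) + \|b\| \, \|A H^{-1}\| \Big] \epsilon + {\mathcal O}(\epsilon^2) \, .
\end{equation}
\citet[sec.\ 4.2]{Grcar2010} measures its quality with three ratios,
\[
\lambda_1 = \frac{\|\M_1\| + \|\M_2\|}{\eta} \, , \qquad \lambda_2 = \frac{\|A\|_F \, \|x\|}{\|b\|} \, ,
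\]
\[
\rho = \frac{\|A\|_F \big( \|\M_1\| + \|\M_2\| \big) + \|b\| \, \|A H^{-1}\|}{\|A\|_F \, \eta + \|b\| \, \|A H^{-1}\|} \, .
\]
If only $A$ is perturbed, and the term in $\|b\|$ is dropped, then (\ref{eqn:bound}) overestimates the condition number by the factor $\lambda_1$. If $A$ and $b$ are perturbed, then (\ref{eqn:bound}) overestimates the sum of their separate condition numbers by the factor $\rho$. That sum is within a factor of $2$ of the joint condition number.

The ratios do not change when $A$ or $b$ is multiplied by a positive scalar, nor when $A$ is multiplied on the right by an orthogonal matrix. Since $\|\M_1\|$ and $\|\M_2\|$ differ by at most $\eta$,
\begin{equation}
\label{eqn:ratios}
1 \le \rho \le \lambda_1 \le 1 + 2 \|\M_1\| / \eta \qquad \mbox{and} \qquad \rho \le 1 + 2 \lambda_2 \, .
\end{equation}

Grcar gives a $2 \times 1$ example in which $\lambda_1$ is unbounded and a $3 \times 2$ example in which $\rho$ is unbounded, and he shows that $\rho$ is large exactly when both $\lambda_1$ and $\lambda_2$ are. Later work evaluates the conditioning of individual problems. \citet[thm.\ 3.2]{Li2016} give exact normwise formulas without Kronecker products, and they and \citet{Diao2016} treat componentwise condition numbers and condition estimators. The probability that a condition number is large has been studied for other problems by \citet{Demmel1988} and \citet{Edelman2005}, and for Gaussian perturbations of arbitrary data by \citet*{Sankar2006}. The distributions of $\lambda_1$ and $\rho$, which are quotients of two quantities that may both be large, do not appear to have been considered.

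\subsection{Separating One Column}
\label{sec:column}

Partition $A = [\, a_1, B \,]$, where $a_1$ is the first column, and suppose $N = B^t J B$ is positive definite. Then $\reals^m$ is the direct sum of the range of $B$ and
\[
W = \{ w : B^t J w = 0 \} \, , \qquad \dim W = k := m - n + 1 \, .
\]
Decompose the data accordingly,
\begin{equation}
\label{eqn:split}
a_1 = a + B h \, , \qquad b = w + B g \, , \qquad a, w \in W \, ,
\end{equation}
and put $\nu = a^t J a$ and $z = [\, 1, -h^t \,]^t$, so that $a = Az$. Because $[\, a, B \,]^t J [\, a, B \,] = \mathrm{diag}(\nu, N)$, the matrix $A$ is admissible exactly when $\nu > 0$. In that case
\begin{equation}
\label{eqn:inverse}
\begin{gathered}
H^{-1} = \frac{z z^t}{\nu} + \begin{bmatrix} 0 & 0 \\ 0 & N^{-1} \end{bmatrix} , \qquad
A H^{-1} = \frac{a z^t}{\nu} + [\, 0, B N^{-1} \,] \, , \\
x = x_1 z + \begin{bmatrix} 0 \\ g \end{bmatrix} , \qquad x_1 = \frac{a^t J b}{\nu} = \frac{a^t J w}{\nu} \, .
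\end{gathered}
\end{equation}
Define $q = x_1 a$ and $v = r - q$. Then $r = w - q$, and
\begin{equation}
\label{eqn:reflection}
v = w - 2q = \Big( I - \frac{2 \, a a^t J}{\nu} \Big) w \, , \qquad q = - \frac{a^t J v}{\nu} \, a \, .
\end{equation}
The map $w \mapsto v$ is a linear involution of $W$, so it preserves volume in $W$.

Write $y = [\, y_1, y_2^t \,]^t$ with $y_1$ a scalar. Substituting (\ref{eqn:inverse}) into (\ref{eqn:eta}) gives
\[
T(y) = \frac{z^t y}{\nu} \, V + r \, [\, 0, (N^{-1} y_2)^t \,] - B N^{-1} y_2 \, x^t , \qquad V = [\, v, \; - v h^t - a g^t \,] \, .
\]
The choice $y = e_1$ gives a lower bound for $\eta$, and the triangle inequality gives an upper bound,
\begin{equation}
\label{eqn:sandwich}
\|v\| \le \|V\|_F \le \nu \eta \le \|z\| \, \|V\|_F + \nu \, \|N^{-1}\| \big( \|r\| + \|B\| \, \|x\| \big) \, .
\end{equation}

If $n = 1$, then $W = \reals^m$, and everything involving $B$, $N$, $g$, $h$ is omitted. The ratios become
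\begin{equation}
\label{eqn:Lambda}
\lambda_1 = \Lambda := \frac{\|r\| + \|q\|}{\|v\|} \qquad \mbox{and} \qquad \rho = \frac{\|r\| + \|q\| + \|b\|}{\|v\| + \|b\|} \le 2 \, ,
\end{equation}
where the inequality follows from $2r = b + v$ and $2q = b - v$. Thus a large $\rho$ requires $n \ge 2$. The symbol $\Lambda$ will denote the same quotient for every $n$.

\section{Random $\mathbf b$}
\label{sec:b}

In this section $A$ is an arbitrary admissible matrix. Subsection \ref{sec:wedge} confines the right-hand sides with large overestimates to a thin wedge. Subsection \ref{sec:sharp} states how sharp the resulting probability bound is, and the examples in subsections \ref{sec:first} and \ref{sec:second} supply the proof.

\subsection{Where the Overestimates Lie}
\label{sec:wedge}

An overestimate requires $r \approx q$. The first lemma leads to the observation that, apart from a component that cannot cancel, $Jq$ and $-Jr$ are images of $b$ under positive semidefinite matrices. The second lemma shows that two such images seldom cancel. The symbol $\preceq$ denotes the semidefinite order.

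\begin{lemma}
\label{lem:sign}
For admissible $A$ there are an orthogonal projector $F$ and a positive semidefinite matrix $S$, with $FS = 0$ and $FJA = 0$, such that $Jr = (F - S) b$ for all $b$.
\end{lemma}

\begin{proof}
The symmetric matrix $R = J - J A H^{-1} A^t J$ satisfies $Jr = Rb$, $RA = 0$, and $RJR = R$. Because $H$ is positive definite, $R \preceq J \preceq I$. Let $f$ be a unit eigenvector of $R$ with eigenvalue $\mu > 0$. From $RJR = R$ follows $\mu \, f^t J f = 1$. Both factors are positive and at most $1$, so $\mu = 1$ and $Jf = f$. Hence $A^t J f = A^t f = A^t R f = 0$. Take $F$ to be the orthogonal projector onto the span of these eigenvectors, and take $S = F - R$.
\end{proof}

\begin{lemma}
\label{lem:wedge}
Let $S_1$ and $S_2$ be positive semidefinite matrices of order $m \ge 2$, let $S_1$ have rank $1$, and let $\beta > 1$. There are orthonormal vectors $u_1$, $u_2$ such that, for all $b$,
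\[
\|(S_1 - S_2) b\| \ge \beta \, \|(S_1 + S_2) b\| \quad \mbox{implies} \quad |u_1^t b| \le \frac{|u_2^t b|}{2 (\beta^2 - 1)} \, .
\]
\end{lemma}

\begin{proof}
Put $K = S_1 + S_2$ and $D = S_1 - S_2$, and scale so that $\|K\| = 1$. For any unit vector $f$ and any $b$, two applications of the Cauchy--Schwarz inequality give
\[
|f^t D b| \le \sum_{i=1}^2 (f^t S_i f)^{1/2} (b^t S_i b)^{1/2} \le (f^t K f)^{1/2} (b^t K b)^{1/2} \le (b^t K b)^{1/2} .
\]
Thus $D^2 \preceq K$, and the matrix\footnote{$Z$ is the symmetrized product of $\beta K + D$ and $\beta K - D$. The eigenvalues of such products are the subject of \citet{Strang1962}.} $Z = \beta^2 K^2 - D^2$ satisfies $Z \succeq \beta^2 K^2 - K$. It follows that the largest eigenvalue of $Z$ is at least $\beta^2 - 1$, and the smallest is at least $-1/(4\beta^2)$.

For $f$ in the null space of $S_1$, which is a hyperplane, $Df = -Kf$ and so $f^t Z f \ge 0$. Therefore $Z$ has at most one negative eigenvalue. Let $u_1$ and $u_2$ be orthonormal eigenvectors for the largest and smallest eigenvalues. If $\|Db\| \ge \beta \|Kb\|$, then
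\[
0 \ge b^t Z b \ge (\beta^2 - 1) (u_1^t b)^2 - (u_2^t b)^2 / (4 \beta^2) \, .
\]
The conclusion follows because $\beta \, (\beta^2 - 1)^{1/2} \ge \beta^2 - 1$.
\end{proof}

\begin{theorem}
\label{thm:wedge}
For every admissible $A$ and every $\tau > 3$ there are orthonormal vectors $u_1, u_2 \in \reals^m$ such that each $b$ with $\lambda_1 \ge \tau$, and hence each $b$ with $\rho \ge \tau$, satisfies
\[
\boxed{\; |u_1^t b| \le \frac{|u_2^t b|}{2 (\tau - 1)(\tau - 3)} \;}
\]
\end{theorem}

\begin{proof}
After multiplying $A$ on the right by an orthogonal matrix, assume $e_1$ is an eigenvector for the smallest eigenvalue of $H$. In the notation of section \ref{sec:column}, $h = 0$, the eigenvalue is $\nu$, and $\|\M_1\| = \|r\| / \nu$. If $\lambda_1 \ge \tau$, then (\ref{eqn:ratios}) and (\ref{eqn:sandwich}) give $2 \|r\| \ge (\tau - 1) \nu \eta \ge (\tau - 1) \|r - q\|$. Consequently
\begin{equation}
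\label{eqn:plusminus}
\|r + q\| \ge 2 \|r\| - \|r - q\| \ge (\tau - 2) \, \|r - q\| \, .
\end{equation}
Now $Jq = S_1 b$, where $S_1 = (Ja)(Ja)^t / \nu$ is positive semidefinite of rank $1$. By lemma \ref{lem:sign}, $F S_1 = F S = 0$, so
\[
\|r + q\|^2 = \|Fb\|^2 + \|(S_1 - S) b\|^2 , \qquad \|r - q\|^2 = \|Fb\|^2 + \|(S_1 + S) b\|^2 .
\]
With $\beta = \tau - 2 > 1$, inequality (\ref{eqn:plusminus}) therefore implies $\|(S_1 - S) b\| \ge \beta \, \|(S_1 + S) b\|$. The matrices $S_1$ and $S$ do not depend on $b$. Apply lemma \ref{lem:wedge}, and note $\beta^2 - 1 = (\tau - 1)(\tau - 3)$.
\end{proof}

\begin{corollary}
\label{cor:probability}
Let $A$ be admissible, and let $b$ be Gaussian with mean $\bar b$ and covariance $\sigma^2 I$, where $\sigma > 0$. For $\tau > 3$,
\[
\Prob (\rho \ge \tau) \le \Prob (\lambda_1 \ge \tau) \le \frac{1}{(\tau - 1)(\tau - 3)} \left( \frac{1}{\pi} + \frac{\|\bar b\|}{\sqrt{2 \pi} \, \sigma} \right) .
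\]
If $\bar b = 0$, then the expected values of $\rho$ and $\lambda_1$ are less than $3.6$.
\end{corollary}

\begin{proof}
The variables $u_1^t b$ and $u_2^t b$ are independent. The first has density at most $1 / (\sqrt{2\pi} \, \sigma)$, and the theorem confines it to an interval of length $|u_2^t b| / ((\tau - 1)(\tau - 3))$. The mean of $|u_2^t b|$ is at most $\|\bar b\| + \sigma \sqrt{2 / \pi}$, which gives the probability bound. For $\bar b = 0$, integrating the bound over $\tau \ge 3.2$ shows the mean of $\lambda_1$ is at most $3.2 + (\log 11) / (2\pi) < 3.6$.
\end{proof}

\subsection{Sharpness}
\label{sec:sharp}

For the rest of this section $b$ is standard Gaussian. The following lemma reduces the construction of examples to estimating the quotient $\Lambda$ of (\ref{eqn:Lambda}).

\begin{lemma}
\label{lem:scaling}
Let $n \ge 2$, let $[\, a, B \,]$ be admissible with $B^t J a = 0$, and let $\Lambda$ be formed for this matrix. Then $\sup_A \Prob (\rho \ge \tau) \ge \Prob (\Lambda > \tau)$, where the supremum is over admissible matrices of the same size.
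\end{lemma}

\begin{proof}
Consider $A = [\, \delta a, B \,]$ as $\delta \downarrow 0$. The vectors $r$, $q$, $v$, $g$ do not depend on $\delta$, and $v \ne 0$ for almost all $b$. Moreover $z = e_1$, $\nu = \delta^2 a^t J a$, and $\delta \|x\| \to \|q\| / \|a\|$. From (\ref{eqn:inverse}) and (\ref{eqn:sandwich}),
\[
\nu \|\M_1\| \to \|r\| \, , \qquad \nu \|\M_2\| \to \|q\| \, , \qquad \nu \eta \to \|v\| \, , \qquad \nu \|A H^{-1}\| \to 0 \, .
\]
Since $\|A\|_F \to \|B\|_F > 0$, it follows that $\rho \to \Lambda$ for almost all $b$. Fatou's lemma completes the proof.
\end{proof}

\begin{theorem}
\label{thm:sharp}
Let $m_- \ge 1$, let $\tau > 3$, let $b$ be standard Gaussian, and take suprema over admissible $A \in \reals^{m \times n}$.

{\rm (a)} If $m = n + 1$, then
\[
\boxed{\; \frac{1}{\pi \tau^2} \le \sup_A \, \Prob (\lambda_1 \ge \tau) \le \frac{1}{\pi (\tau - 1)(\tau - 3)} \;}
\]
and the same inequalities hold for $\rho$ when $n \ge 2$.

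{\rm (b)} If $n \ge 2$, then $\sup_A \Prob (\lambda_1 \ge \tau) \ge \sup_A \Prob (\rho \ge \tau) \ge c / \tau^2$, where $c > 0$ depends only on $m$. If also $m_- \ge 2$, then $c$ can be an absolute constant.
\end{theorem}

The upper bound in (a) is corollary \ref{cor:probability}. The next two subsections prove the lower bounds.

\subsection{First Example}
\label{sec:first}

The matrices of \citet{Grcar2010} prove part (a). For $n = 1$ his matrix is $a = [\, \cos \theta, \sin \theta \,]^t$ with $\theta = \pi/4 - \alpha$. Here $\nu = \sin 2\alpha$, and (\ref{eqn:reflection}) becomes
\[
Jv = - \frac{1}{\sin 2\alpha} \begin{bmatrix} 1 & -\cos 2\alpha \\ -\cos 2\alpha & 1 \end{bmatrix} w \, .
\]
This map has eigenvalue $-\tan \alpha$ for $[\, 1, 1 \,]^t$ and eigenvalue $-\cot \alpha$ for $[\, 1, -1 \,]^t$. Let $\phi$ be the angle from $[\, 1, 1 \,]^t$ to $w$, which is uniformly distributed. Since $\|r\| + \|q\| \ge \|w\|$,
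\[
\Lambda^{-2} \le \|v\|^2 / \|w\|^2 \le \tan^2 \alpha + \cot^2 \alpha \, \sin^2 \phi \, .
\]
Choose $0 < \alpha < \pi/4$ with $\tan^2 \alpha = 1 / (2\tau^2)$. Then $\lambda_1 = \Lambda > \tau$ whenever $|\sin \phi| < 1 / (2\tau^2)$. This event has probability $(2/\pi) \arcsin (1 / (2\tau^2)) \ge 1 / (\pi \tau^2)$.

For $n \ge 2$ and $m = n + 1$, take $a = \cos \theta \, e_1 + \sin \theta \, e_m$ and $B = [\, e_2, \dots, e_n \,]$. Then $w$ is standard Gaussian in the plane of $e_1$ and $e_m$, so the estimate of $\Lambda$ is unchanged, and lemma \ref{lem:scaling} transfers it to $\rho$ and hence to $\lambda_1$. For $n = 2$ this is Grcar's second matrix with a different column scaling.

\subsection{Second Example}
\label{sec:second}

Part (b) uses matrices in which two columns are nearly parallel. Let
\[
f_1 = \cos \theta_1 \, e_1 + \sin \theta_1 \, e_m \, , \qquad f_2 = \cos \theta_2 \, e_2 + \sin \theta_2 \, e_{m-1} \, ,
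\]
where $0 \le \theta_i < \pi/4$, and $\theta_2 = 0$ if $m_- = 1$. These vectors are orthonormal, $f_1^t J f_2 = 0$, and $\mu_i := f_i^t J f_i = \cos 2\theta_i$. Put $\omega = 1 / (16 \tau)$, choose $\theta_1$ so that $\mu_1 = \omega^2 \mu_2$, and take
\[
a = f_1 + \omega f_2 \, , \qquad B = [\, f_1 - \omega f_2, \, e_3, \dots, e_n \,] \, .
\]
Then $B^t J a = 0$, $\nu = 2\mu_1$, and $N = \mathrm{diag} (2\mu_1, 1, \dots, 1)$.

The variables $\zeta_i = f_i^t J b$ are independent and standard Gaussian. Put $\xi = \zeta_1 / (\omega \zeta_2)$ and $\kappa = 2 \omega \mu_2 / \zeta_2$, and let $b'$ be $b$ with entries $3, \dots, n$ set to zero. Then
\[
q = \frac{\zeta_1 + \omega \zeta_2}{2 \mu_1} \, a \, , \qquad Bg = \frac{\zeta_1 - \omega \zeta_2}{2 \mu_1} \, (f_1 - \omega f_2) + b - b' ,
\]
and from $v = b - 2q - Bg$,
\[
\kappa q = (\xi + 1)(f_1 + \omega f_2) \, , \qquad \kappa v = \kappa b' - (3\xi + 1) f_1 - \omega (\xi + 3) f_2 \, .
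\]
Consider the events
\[
\mbox{(i)} \quad |3\xi + 1| \le \omega \, , \qquad \qquad \mbox{(ii)} \quad \mu_2^2 \, \|b\|^2 \le 2 (\zeta_1^2 + \zeta_2^2) \, .
\]
Event (i) implies $-1/2 < \xi < 0$ and $|\zeta_1| \le |\zeta_2|$. Together with (ii) it implies $\|\kappa b'\| \le 4\omega$. Thus $\|\kappa q\| > 1/2$ and $\|\kappa v\| \le 8\omega$, so $\Lambda > \tau$.

Event (i) places the Cauchy variable $\zeta_1 / \zeta_2$ in a subinterval of $[-1, 1]$ of length $2\omega^2 / 3$, so its probability is at least $\omega^2 / (3\pi)$. It depends only on the direction of $(\zeta_1, \zeta_2)$, so it is independent of (ii). For $\mu_2 = 1$, event (ii) has a positive probability that depends only on $m$. If $m_- \ge 2$, then $\mu_2$ can be taken so small that this probability exceeds $1/2$. Lemma \ref{lem:scaling} now gives part (b).

\section{Random $\mathbf A$ and $\mathbf b$}
\label{sec:Ab}

This section finds the order of the probability of an overestimate when $A$ is Gaussian too. Subsection \ref{sec:volumes} prepares a change of variables. Subsection \ref{sec:exponents} states the result and proves the upper bounds, and subsection \ref{sec:third} constructs enough problems to match them. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive factors that depend only on $m_+$, $m_-$, and $n$.

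\subsection{Volumes}
\label{sec:volumes}

Fix $B$ as in section \ref{sec:column}. Let $G$ be the symmetric operator on $W$ for which $Gw$ is the orthogonal projection of $Jw$ onto $W$. Note $\|G\| \le 1$. Write
\[
a = \delta p \quad \mbox{with} \quad \delta = \|a\| \, , \qquad \gamma = p^t G p \, , \qquad \psi = \|Gp\| \, .
\]
By (\ref{eqn:reflection}), for admissible $A$,
\begin{equation}
\label{eqn:q}
\nu = \delta^2 \gamma \qquad \mbox{and} \qquad q = - \frac{p^t G v}{\gamma} \, p \, .
\end{equation}

Let the columns of $U$ be an orthonormal basis for $W$, and let $B = Q_B R_B$ be a thin QR factorization. The matrix $[\, Q_B, JU \,]$ is orthogonal, and $[\, Q_B, JU \,]^t [\, B, U \,]$ is block triangular with diagonal blocks $R_B$ and $U^t J U$. Hence each decomposition in (\ref{eqn:split}) has the Jacobian determinant
\[
j(B) = \big| \det [\, B, U \,] \big| = \det (B^t B)^{1/2} \, |\det G| \, .
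\]
In particular $G$ is nonsingular. With $dp$ the surface measure on the unit sphere of $W$, the volume elements are
\begin{equation}
\label{eqn:elements}
d a_1 = j(B) \, \delta^{k-1} \, d\delta \, dp \, dh \, , \qquad \mbox{and for fixed $A$,} \quad db = j(B) \, dv \, dg \, .
\end{equation}

The operator $G$ can be nearly singular. The following lemma is useful because its constant does not depend on $G$.

\begin{lemma}
\label{lem:quadric}
Let $G$ be a nonsingular symmetric matrix of order $k \ge 2$, let $\omega > 0$, and let $\Sigma$ be the set of unit vectors $p$ with $|p^t G p| \le \omega \|Gp\|$. Then
\[
|\det G| \int_\Sigma \|Gp\|^{-k} \, dp \le C_k \, \omega \, ,
\]
where $C_k$ depends only on $k$.
\end{lemma}

\begin{proof}
The map $p \mapsto u = Gp / \|Gp\|$ is a diffeomorphism of the sphere with Jacobian determinant $|\det G| \, \|Gp\|^{-k}$, and
\[
p^t G p / \|Gp\| = p^t u = u^t G^{-1} u / \|G^{-1} u\| \, .
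\]
The left side of the inequality is therefore the area of the set of unit vectors with $|u^t G^{-1} u| \le \omega \|G^{-1} u\|$. That area is $k$ times the volume of the cone which joins the set to the origin.

At each point of the cone, $f(u) = u^t G^{-1} u$ satisfies $|f| \le \frac{1}{2} \omega \|\nabla f\|$, so $|f| \le \frac{1}{2} \omega \sqrt{k} \, |\partial f / \partial u_i|$ for some $i$.\footnote{The principle that a polynomial is seldom much smaller than its derivative is known as strong anticoncentration; see \citet{Kane2014}.} On almost every line parallel to the $i$-th axis, $f$ is a nonzero polynomial in $u_i$ of degree at most $2$. Its logarithmic derivative is the sum of $1 / (u_i - s)$ over its complex roots $s$. The inequality thus puts $u_i$ within $\omega \sqrt{k}$ of a root, which is a set of length at most $4 \omega \sqrt{k}$. Integrate over the lines that meet the unit ball, and sum over $i$.
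\end{proof}

\subsection{The Exponents}
\label{sec:exponents}

The order of the probability for $\lambda_1$ changes form at $m = 2n - 2$, while that for $\rho$ does not.

\begin{theorem}
\label{thm:gaussian}
Fix $n \ge 1$, $m_+ \ge n$, and $m_- \ge 1$. Let the entries of $A$ and $b$ be independent and standard Gaussian, conditioned on $A$ being admissible. As $\tau \to \infty$,
\[
\boxed{\;
\Prob (\lambda_1 \ge \tau) \asymp
\begin{cases}
\tau^{-(m+1)} & \mbox{if $m > 2n - 2$,} \\
\tau^{-(m+1)} \log \tau & \mbox{if $m = 2n - 2$,} \\
\tau^{-(2m - 2n + 3)} & \mbox{if $m < 2n - 2$,}
\end{cases}
\;}
\]
and if $n \ge 2$, then
\[
\boxed{\; \Prob (\rho \ge \tau) \asymp \tau^{-(2m - 2n + 3)} \;}
\]
\end{theorem}

Admissibility has positive probability, so the conditioning only changes constants. The events, including admissibility, are invariant under separate positive scalings of $A$ and $b$. Their probabilities are therefore proportional to their volumes inside $\{ \|A\|_F \le C, \ \|b\| \le C \}$, for any fixed $C > 0$. It suffices to estimate these volumes.

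\begin{proof}
The upper bounds are proved here, and the lower bounds in section \ref{sec:third}. Assume $\|A\|_F \le 1$, $\|b\| \le 1$, and $\lambda_1 \ge \tau$. Put $\omega = 4 n^{3/2} / \tau$, and let $\tau$ be so large that $\omega \le 1/2$.

Part 1, necessary conditions. Permuting the columns costs a factor of $n$ in volume, so assume the largest diagonal entry of $H^{-1}$ is the first, $1/\nu$. Then (\ref{eqn:inverse}) shows
\[
|h_i| \le 1 \, , \qquad \delta = \|Az\| \le \|z\| \le \sqrt{n} \, , \qquad \|H^{-1}\| \le \mathrm{trace} \, H^{-1} \le n / \nu \, .
\]
By (\ref{eqn:sandwich}) and (\ref{eqn:ratios}),
\[
\|V\|_F \le \nu \eta \le \frac{2n \, \|r\|}{\tau - 1} \le \frac{2n}{\tau - 1} \big( \|q\| + \|V\|_F \big) \, .
\]
Since $\tau \ge 4n + 2$, this gives $\|V\|_F \le 4n \|q\| / \tau$. Also $\delta \|g\| \le \|v h^t + a g^t\|_F + \|h\| \, \|v\| \le \|z\| \, \|V\|_F$. Hence
\begin{equation}
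\label{eqn:necessary}
\|v\| \le \omega \|q\| \qquad \mbox{and} \qquad \delta \|g\| \le \omega \|q\| \, .
\end{equation}
These inequalities force $q \ne 0$, because $b = 2q + v + Bg \ne 0$. From (\ref{eqn:q}), $\gamma \|q\| \le \psi \|v\|$, and so
\begin{equation}
\label{eqn:isotropic}
0 < \gamma \le \omega \psi \, .
\end{equation}

Part 2, the volume in $b$. For fixed $A$, the claim is that the vectors $b$ in the unit ball that satisfy (\ref{eqn:necessary}) have volume
\begin{equation}
\label{eqn:bvolume}
\lesssim (\omega / \psi)^k \, \min \{ 1, \omega / \delta \}^{n-1} .
\end{equation}
Write $s = Bg$. The map $(w, s) \mapsto w + s$ does not increase volume, by Hadamard's inequality, and $v \mapsto w$ preserves volume. It is therefore enough to measure the pairs $(v, s)$.

Suppose $\delta \ge 2\omega$. Then $\|s\| \le \|g\| \le \|q\| / 2$ and $\|v\| \le \|q\| / 2$, so
\begin{equation}
\label{eqn:qb}
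\|q\| \le \|2q + v + s\| = \|b\| \le 1 \, .
\end{equation}
Thus $\|v\| \le \omega$ and $\|s\| \le \omega / \delta$, which gives (\ref{eqn:bvolume}) because $\psi \le 1$.

Suppose $\delta < 2\omega$, so the minimum in (\ref{eqn:bvolume}) is at least $1/2$. If $\psi \le \omega$, then (\ref{eqn:bvolume}) holds for the whole unit ball. Let $\psi > \omega$. Since $Js$ is orthogonal to $W$, the vector $Gw$ is the orthogonal projection of $Jb$ onto $W$. Therefore
\[
1 \ge \|Gw\| = \|2 G q + G v\| \ge (2\psi - \omega) \|q\| \ge \psi \|q\| \, ,
\]
and so $\|v\| \le \omega / \psi$. For each $v$, the vector $s$ lies in a section of the unit ball centered at $-w$. This again gives (\ref{eqn:bvolume}).

Part 3, the bound for $\lambda_1$. Integrate (\ref{eqn:bvolume}) over $a_1$ using (\ref{eqn:elements}). Here $j(B) \le |\det G|$ because $\|B\| \le 1$, and $p$ is restricted by (\ref{eqn:isotropic}). Lemma \ref{lem:quadric} shows that $j(B) \int \psi^{-k} dp \lesssim \omega$, uniformly in $B$. Both $h$ and $B$ range over bounded sets. The total volume is thus
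\begin{equation}
\label{eqn:integral}
\begin{split}
& \lesssim \omega^{k+1} \int_0^{\sqrt{n}} \delta^{k-1} \min \{ 1, \omega / \delta \}^{n-1} \, d\delta \\
& = \frac{\omega^{2m - 2n + 3}}{k} + \omega^{m+1} \int_\omega^{\sqrt{n}} \delta^{\,m - 2n + 1} \, d\delta \, .
\end{split}
\end{equation}
The three cases of the theorem are those in which the exponent $m - 2n + 1$ is greater than, equal to, or less than $-1$.

Part 4, the bound for $\rho$. If $\rho \ge \tau$, then $\lambda_1 \ge \tau$ and parts 1 and 2 apply. Suppose $\delta > 2\omega$. From (\ref{eqn:inverse}), (\ref{eqn:necessary}), and (\ref{eqn:qb}),
\[
\|x\| \le (\sqrt{n} + \omega) \, \|q\| / \delta \le 2 \sqrt{n} \, \|b\| / \delta \, .
\]
Then $\lambda_2 \le \sqrt{n} / \omega \le \tau / 4$, and (\ref{eqn:ratios}) gives $\rho \le 1 + \tau / 2 < \tau$, a contradiction. Hence $\delta \le 2\omega$. Stopping the first integral of (\ref{eqn:integral}) at $2\omega$ leaves a volume $\lesssim \omega^{2k+1} = \omega^{2m - 2n + 3}$.
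\end{proof}

\subsection{Third Example}
\label{sec:third}

The following family of problems proves the lower bounds in theorem \ref{thm:gaussian}. For $B = [\, e_2, \dots, e_n \,]$, one has $N = I$ and $j(B) = 1$, and the eigenvalues of $G$ are $\pm 1$. Both signs occur because $e_1, e_m \in W$. By continuity, this matrix has a neighborhood in which
\[
\tfrac{1}{2} \le \|B\| \le 2 \, , \qquad N \succeq \tfrac{1}{2} I \, , \qquad j(B) \ge \tfrac{1}{2} \, ,
\]
and $G$ has eigenvalues of both signs with magnitudes in $[\frac{1}{2}, 1]$. (For $n = 1$ there is no $B$, and $G = J$.) Let $0 < \omega \le 1/8$. For $B$ in the neighborhood, consider all the problems whose coordinates satisfy
\begin{equation}
\label{eqn:family}
\begin{gathered}
\|h\| \le 1 \, , \qquad \omega \le \delta \le 1 \, , \qquad \omega / 2 \le \gamma \le \omega \, , \\
\|g\| \le \omega / \delta \, , \qquad \|v\| \le \omega \, , \qquad |p^t G v| \ge \omega / 4 \, .
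\end{gathered}
\end{equation}
Their matrices are admissible because $\gamma > 0$.

\textit{First, these problems have large overestimates.} By (\ref{eqn:q}), $1/4 \le \|q\| \le 2$, so $r = q + v$ has $1/8 \le \|r\| \le 3$. It follows that
\[
\|A\|_F \lesssim 1 \, , \quad \|b\| \lesssim 1 \, , \quad \|x\| \lesssim 1 / \delta \, , \quad \|V\|_F \lesssim \omega \, , \quad \nu \le \omega \delta^2 .
\]
Then (\ref{eqn:sandwich}) gives $\nu \eta \lesssim \omega$, while $\nu \|\M_1\| \ge \|r\| \ge 1/8$. Thus $\lambda_1 \gtrsim 1 / \omega$. If in addition $n \ge 2$ and $\delta \le 2\omega$, then $\|A\|_F \ge 1/2$, and (\ref{eqn:inverse}) gives $\nu \|A H^{-1}\| \lesssim \delta + \nu \lesssim \omega$. Thus
\[
\rho \ge \frac{\nu \|\M_1\|}{\nu \eta + \nu \, \|b\| \, \|A H^{-1}\| / \|A\|_F} \gtrsim \frac{1}{\omega} \, .
\]

\textit{Second, they have enough volume.} Write $p = \cos \phi \; p_+ + \sin \phi \; p_-$, where $p_\pm$ are unit vectors in the positive and negative invariant subspaces of $G$. Then
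\[
\gamma = \gamma_+ \cos^2 \phi - \gamma_- \sin^2 \phi \qquad \mbox{with} \quad \gamma_\pm = |p_\pm^t G p_\pm| \in [\tfrac{1}{2}, 1] \, .
\]
This function of $\phi$ is at least $1/8$ at $\pi/6$, is negative at $\pi/3$, and has slope at most $2$ in magnitude. So $\omega / 2 \le \gamma \le \omega$ on a subinterval of $[\pi/6, \pi/3]$ of length at least $\omega / 4$. The surface element is bounded below there, so the permitted $p$ have area $\gtrsim \omega$. Since $\|Gp\| \ge 1/2$, the permitted $v$ fill at least a fixed fraction of the ball of radius $\omega$ in $W$. By (\ref{eqn:elements}), the family (\ref{eqn:family}) has volume
\[
\gtrsim \omega^{k+1} \int_\omega^1 \delta^{k-1} (\omega / \delta)^{n-1} \, d\delta = \omega^{m+1} \int_\omega^1 \delta^{\,m - 2n + 1} \, d\delta \, ,
\]
and its part with $\delta \le 2\omega$ has volume $\gtrsim \omega^{2m - 2n + 3}$.

Take $\omega = c / \tau$, with the constant $c$ small enough that the overestimates are at least $\tau$. The volumes then match the upper bounds, which completes the proof of theorem \ref{thm:gaussian}.

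\section{Discussion}

Corollary \ref{cor:probability} shows that tests with standard Gaussian right-hand sides will seldom reveal the unattainability of (\ref{eqn:bound}), however the matrices are chosen beforehand. The chance that $\lambda_1 \ge 10$ is at most $1 / (63\pi)$, or about half of one percent. The corollary also bears on the hyperbolic QR factorization method. As \citet[sec.\ 5]{Grcar2010} explains, the error analysis of \citet{Bojanczyk2003} establishes forward stability for the problems whose $\rho$ is moderate. For each admissible matrix, theorem \ref{thm:wedge} shows these include all right-hand sides outside a thin wedge.

Theorem \ref{thm:wedge} is not a general property of cancellation between the two terms of a derivative. It fails if $J$ is replaced by a positive definite weight matrix $D$. For example, take
\[
D = \mathrm{diag} (1, \omega^2) \, , \qquad A = [\, \omega, 1 \,]^t , \qquad \omega > 0 \, .
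\]
With $q = Ax$, a direct calculation gives $D(r - q) = -\omega \, [\, b_2, b_1 \,]^t$. The analogue of $\lambda_1$ is
\[
\frac{\|Dr\| + \|Dq\|}{\|D (r - q)\|} \ge \frac{|b_1|}{\omega \, \|b\|} \, ,
\]
which is large for nearly all $b$ when $\omega$ is small. In the ILS problem this behavior is prevented by the signs in lemma \ref{lem:sign}.

Theorem \ref{thm:gaussian} tells which of Grcar's two examples is representative. In the first only $\lambda_1$ is large, and in the second $\rho$ is large as well. For $n \ge 2$, the conditional probability $\Prob (\rho \ge \tau \mid \lambda_1 \ge \tau)$ stays bounded away from zero if $m < 2n - 2$, and it tends to zero if $m \ge 2n - 2$.

The orders in theorem \ref{thm:gaussian} also hold for any Gaussian distribution of $(A, b)$ with nonsingular covariance, conditioned on admissibility, with constants that then depend on the distribution. The reason is that such a density lies between constant multiples of two centered isotropic Gaussian densities, and the events are invariant under scaling.

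\section{Conclusion}

The bound (\ref{eqn:bound}) is not always nearly attainable, but to first order it is so for every admissible matrix and most right-hand sides, with constants independent of the dimensions. Two matters are not settled here: the best constant for the worst matrix when $m > n + 1$, and the dependence on the dimensions of the constants in theorem \ref{thm:gaussian}.

{\frenchspacing
\raggedright
\begin{thebibliography}{9}

\bibitem[Bojanczyk et~al.(2003)Bojanczyk, Higham, and Patel]{Bojanczyk2003}
A. Bojanczyk, N. J. Higham, and H. Patel. Solving the indefinite least squares problem by hyperbolic QR factorization. \textit{SIAM J. Matrix Anal. Appl.}, 24(4):914--931, 2003.

\bibitem[Demmel(1988)]{Demmel1988}
J. W. Demmel. The probability that a numerical analysis problem is difficult. \textit{Math. Comp.}, 50:449--480, 1988.

\bibitem[Diao and Zhou(2016)]{Diao2016}
H.-A. Diao and T.-Y. Zhou. Backward error and condition number analysis for the indefinite linear least squares problem. arXiv:1612.06655, 2016.

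\bibitem[Edelman and Sutton(2005)]{Edelman2005}
A. Edelman and B. D. Sutton. Tails of condition number distributions. \textit{SIAM J. Matrix Anal. Appl.}, 27(2):547--560, 2005.

\bibitem[Grcar(2010)]{Grcar2010}
J. F. Grcar. Unattainability of a perturbation bound for indefinite linear least squares problems. arXiv:1004.4921, 2010.

\bibitem[Kane(2014)]{Kane2014}
D. M. Kane. The correct exponent for the Gotsman--Linial conjecture. \textit{Comput. Complexity}, 23:151--175, 2014.

\bibitem[Li and Wang(2016)]{Li2016}
H. Li and S. Wang. On the partial condition numbers for the indefinite least squares problem. arXiv:1605.05164, 2016.

\bibitem[Sankar et~al.(2006)Sankar, Spielman, and Teng]{Sankar2006}
A. Sankar, D. A. Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. \textit{SIAM J. Matrix Anal. Appl.}, 28(2):446--476, 2006.

\bibitem[Strang(1962)]{Strang1962}
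W. G. Strang. Eigenvalues of Jordan products. \textit{Amer. Math. Monthly}, 69:37--40, 1962.

\end{thebibliography}
}

\end{document}
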